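# Variance Function Estimation on the Sphere at the Known-Mean Rate under an Arbitrary Isotropic Gaussian Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a spatially varying noise variance on $\mathbb S^d$, $d\ge2$, from noisy observations of a single realization of an isotropic Gaussian field. In the existing theory, the attainable rate deteriorates without limit as the unknown mean becomes rough. We show that isotropy removes this effect. Up to an additive constant, the variance function can be estimated at the minimax rate of the known-mean problem, uniformly over all angular power spectra of bounded total power. No decay or regularity of the spectrum is required. A tuning-free needlet estimator attains this rate, up to logarithms, over the Besov scale and under every $L^p$ loss. We also determine the exact cost of the additive constant. Over Hölder classes, the known-mean rate persists up to logarithms when the design law is unknown and part of the sphere is masked. Finally, on a compact symmetric space the phenomenon occurs if and only if the isometry group is semisimple. On all other such spaces, including flat tori, no polynomial rate is possible.

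**Keywords:** Nonparametric regression, Heteroskedasticity, Variance function estimation, Isotropic random fields, Needlets, Minimax rate, Symmetric spaces.

**2020 MSC:** 62G08, 62G20, 62M40, 60G60

## 1. Introduction

Maps of the cosmic microwave background, and many global data sets in the Earth sciences, combine a signal with noise whose size depends on the location. The signal is usually modeled as an isotropic Gaussian field [15]. It is observed only once, and its angular power spectrum is unknown. One would therefore like to learn the noise level without assuming anything about that spectrum.

In the Euclidean literature, the effect of an unknown mean on variance estimation is measured by its smoothness $\alpha$. For a $\beta$-smooth variance function on an interval, the root-mean-square rate is $N^{-2\alpha}\vee N^{-\beta/(2\beta+1)}$ under an equispaced design [27]. Under random designs it is $N^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\vee N^{-\beta/(2\beta+1)}$ [22]. For a constant variance in dimension $d$, the benchmark is $N^{-4\alpha/(4\alpha+d)}\vee N^{-1/2}$ [20], and an unknown rough design density can make the rate polynomially worse [1]. All of these exponents vanish as $\alpha\to0$.

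On the sphere, needlets [16] are the standard tool for adaptive estimation [2]. Durastanti and Shevchenko [6] applied them to the variance function, subtracting the product of two independent estimators of the mean from an estimator of the second moment. Their rates are governed by the rougher of the mean and the variance. The means in their simulations are isotropic Gaussian fields, but their analysis uses only the regularity of the sample paths. In spatial statistics, the noise variance of a Gaussian field has mainly been studied as a constant in a parametric covariance model [14, 24]. Rates for the spectrum itself are the subject of [29]. We know of no earlier rate for a variance function under an unrestricted spectrum.

More precisely, we consider the model of [6],
$$Y_i=g(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,N,\qquad V=\sigma^2,\tag{1}$$
where $g$ is a centered isotropic Gaussian field on $\mathbb S^d$ with $\mathbb E g(x)^2\le G^2$. Nothing else is assumed about $g$, whose paths may be unbounded on every open set. Very high frequencies of $g$ look like homoskedastic noise, so we separate the *level* $\bar V=\int V$ from the *shape* $V^\circ=V-\bar V$. The shape carries all of the heteroskedasticity. Our results are as follows.

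- The shape can be estimated at the known-mean minimax rate, uniformly over all spectra (Theorem 4.2). For each fixed spectrum, our empirical coefficients agree to first order with those computed from the true errors (Theorem 4.1).
- If the field has regularity $\alpha$, the minimax risk for $V$ is the known-mean risk plus $N^{-4\alpha/(4\alpha+d)}$ (Theorem 4.3). The two smoothness indices do not interact.
- Over Hölder classes, an unknown rough design law and a mask cost at most a power of $\log N$ (Theorem 4.4).
- Among compact symmetric spaces, either the known-mean rate is attainable up to logarithms, or no polynomial rate is. The first case occurs exactly when the isometry group is semisimple (Theorem 4.5).

The mechanism is the following. Call a multipole strong if its power per mode exceeds $1/N$. The strong multipoles may be scattered arbitrarily, but together they span only $O(N)$ dimensions, so they can be fitted. They can also be identified from one realization, because the eigenspaces of the sphere are large. The rest of the field need not be small. However, its square equidistributes with error $N^{-1/2}$, so it affects only the level. Equidistribution of random spherical harmonics goes back to [28]. The product of two independent fits is taken from [6, 17], and cross-spectra from [18].

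**Plan of the paper.** Section 2 recalls the harmonic analysis that we need. Section 3 describes the model and the estimator, and states two auxiliary results. Section 4 contains the main theorems. All proofs are in Section 5.

## 2. Background and preliminary results

**Notation.** The measure $dx$ is the uniform probability on $\mathbb S^d$, $d\ge2$, and $\|f\|_p$ is the corresponding norm. We write $\bar f=\int f$. For a random variable, $\|U\|_{(q)}=(\mathbb E|U|^q)^{1/q}$. For a random function, $\mathcal L_p(f)=(\mathbb E\|f\|_p^p)^{1/p}$ if $p<\infty$, and $\mathcal L_\infty(f)=\mathbb E\|f\|_\infty$. Constants implicit in $\lesssim$ and $\simeq$ depend only on the fixed parameters of the model and the loss. They never depend on $N$, the spectrum or $V$. Throughout, $N$ is sufficiently large.

### 2.1. Harmonic analysis and isotropic fields

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with real orthonormal basis $(e_{\ell,\nu})_\nu$. Its dimension satisfies $D_\ell\simeq(\ell+1)^{d-1}$ and $D_\ell\ge\ell+1$. Let $P_\ell$ be the projection onto $\mathcal H_\ell$, and let $\Pi_L=\sum_{\ell\le L}P_\ell$. Operators and their kernels share a symbol. We have $P_\ell(x,x)=D_\ell$, and hence
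$$\|f\|_\infty^2\le(\dim E)\,\|f\|_2^2\quad\text{for $f$ in a rotation-invariant space $E$}.\tag{2}$$
For points at distance $\vartheta$, [23, Theorem 7.32.2] gives
$$|P_\ell(x,y)|/D_\ell\lesssim(\ell\sin\vartheta)^{-(d-1)/2}.\tag{3}$$

A *multiplier* is a bounded real sequence $a=(a_\ell)$, identified with the operator $\sum a_\ell P_\ell$. Its rank is $\sum_{a_\ell\ne0}D_\ell$. Inside a product of operators, a function acts by multiplication.

The isotropic Gaussian field with spectrum $C=(C_\ell)$ is
$$g=\sum_{\ell\ge0}\sqrt{C_\ell}\sum_{\nu}z_{\ell,\nu}e_{\ell,\nu},$$
where the $z_{\ell,\nu}$ are independent standard normal variables. Put $c_\ell=D_\ell C_\ell$, and for $\alpha>0$ define
$$\mathcal C=\Big\{C:\sum_\ell c_\ell\le G^2\Big\},\qquad \mathcal C^\alpha=\Big\{C\in\mathcal C:\sum_{\ell>L}c_\ell\le G^2L^{-2\alpha}\ \text{for all }L\ge1\Big\}.$$

We use the Hanson–Wright inequality [21] in the following form. If $\zeta$ has independent, centered, unit-variance, uniformly sub-Gaussian coordinates and $M$ is of trace class, then
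$$\|\langle\zeta,M\zeta\rangle-\operatorname{tr}M\|_{(q)}\lesssim q\|M\|_{\rm HS},\qquad q\ge2.\tag{4}$$

### 2.2. Needlets and Besov spaces

Let $\psi_{j,k}$, for $j\ge0$ and $k\le K_j\simeq2^{jd}$, be the needlets of [16]. Each is a polynomial of degree at most $2^{j+1}$ with mean zero, $\|\psi_{j,k}\|_2\le1$ and $\|\psi_{j,k}\|_\infty\lesssim2^{jd/2}$. With $f_{j,k}=\int f\psi_{j,k}$, we have $f-\bar f=\sum f_{j,k}\psi_{j,k}$.

The norm of $B^\beta_{\mu,\infty}$ is $\|f\|_\mu+\sup_{L\ge1}L^\beta\inf_{\deg\pi\le L}\|f-\pi\|_\mu$. For $1\le p,\mu\le\infty$, see [2, 16],
$$\Big\|\sum_k\theta_k\psi_{j,k}\Big\|_p\lesssim2^{jd(\frac12-\frac1p)}\|\theta\|_{\ell^p},\qquad \|f_{j,\cdot}\|_{\ell^\mu}\lesssim2^{-j(\beta+\frac d2-\frac d\mu)}\|f\|_{B^\beta_{\mu,\infty}}.\tag{5}$$

## 3. Statistical framework and estimation procedure

### 3.1. The stochastic model

In (1), the field $g$, the points $X_i$ and the errors $\varepsilon_i$ are mutually independent. We assume the following.

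- The spectrum of $g$ belongs to $\mathcal C$.
- The $X_i$ are uniformly distributed, except in Section 4.4.
- The $\varepsilon_i$ are identically distributed, centered, of unit variance, and sub-Gaussian with a fixed constant.
- The variance function satisfies $0\le V\le S^2$.

Upper bounds are uniform over such error laws, and lower bounds hold already for Gaussian errors. For $\beta>d/\mu$, let $\mathcal V$ be the set of variance functions with $\|V\|_{B^\beta_{\mu,\infty}}\le R$. We take $N=3n$ and split the sample into folds $I_0,I_1,I_2$ of size $n$.

### 3.2. The estimator

**Step 1: Selection of multipoles.** For $m=1,2$, let
$$\hat g^{(m)}_\ell=\frac1n\sum_{i\in I_m}Y_iP_\ell(\cdot,X_i),\qquad \hat C_\ell=\frac1{D_\ell}\int\hat g^{(1)}_\ell\hat g^{(2)}_\ell .$$
Put $\chi(t)=\min\{1,(t-2)_+\}$ and $\mathcal A=\{\ell:n^{1/4}<D_\ell\le n\}$. Set $\hat w_\ell=1$ if $D_\ell\le n^{1/4}$, $\hat w_\ell=\chi(n\hat C_\ell)$ if $\ell\in\mathcal A$, and $\hat w_\ell=0$ if $D_\ell>n$.

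**Step 2: Products of residuals.** With $\hat g^{(m)}=\sum_\ell\hat w_\ell\hat g^{(m)}_\ell$, let
$$R_i=\big(Y_i-\hat g^{(1)}(X_i)\big)\big(Y_i-\hat g^{(2)}(X_i)\big),\qquad i\in I_0 .$$
Define $R_i$ on the other folds by permuting the folds cyclically. Put $\hat v(\psi)=N^{-1}\sum_iR_i\psi(X_i)$.

**Step 3: Estimation of the shape.** Let $J$ be the largest integer with $\operatorname{rank}\Pi_{2^J}\le n/\log N$. Define
$$\hat V^\circ=\sum_{j<J}\sum_k\hat v(\psi_{j,k})\,\mathbf 1\{|\hat v(\psi_{j,k})|\ge\tau_j\}\,\psi_{j,k}.$$
The default threshold is $\tau_j=(\log N)^{11}/\sqrt N$. We have not tried to optimize powers of $\log N$.

**Step 4: Estimation of the level.** For $L\ge1$ with $\operatorname{rank}\Pi_L\le n^2$, let
$$\hat m_L=\frac1N\sum_iY_i^2-\sum_{\ell\le L}D_\ell\hat C_\ell,\qquad \varsigma_L=\frac1{\sqrt n}+\frac{\sqrt{\operatorname{rank}\Pi_L}}n .$$
In the spirit of [13], put $\hat m=\min_L\{\hat m_L+(\log N)^4\varsigma_L\}$. The final estimator is $\hat V=\hat m+\hat V^\circ$.

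### 3.3. Stochastic properties

Define the signed measures
$$\xi_m=\frac1n\sum_{i\in I_m}Y_i\delta_{X_i}-g\,dx,$$
so that $\hat g^{(m)}_\ell=P_\ell g+P_\ell\xi_m$. Call a function *admissible* if it lies in a rotation-invariant space of dimension at most $n$.

**Proposition 3.1 (Products of filtered fields).** *For $m=1,2$, let $u_m=a^{(m)}g+b^{(m)}\xi_m$, where the multipliers are deterministic and $\operatorname{rank}b^{(m)}\le\lambda n$ for some $\lambda\ge1$. Put $s^{(m)}_\ell=(a^{(m)}_\ell)^2C_\ell+(b^{(m)}_\ell)^2/n$. Then, for all $q\ge2$,*
$$\sup_x\|u_m(x)\|_{(q)}\lesssim\sqrt\lambda\,q^{3/2}\Big(\sum_\ell D_\ell s^{(m)}_\ell\Big)^{1/2}.\tag{6}$$
*For each admissible $\psi$ there is a symmetric array $t_{\ell k}\ge0$, not depending on the multipliers, such that $\sum_kt_{\ell k}\le2D_\ell\|\psi\|_2^2$ and*
$$\Big\|\int\psi u_1u_2-\bar\psi\sum_\ell a^{(1)}_\ell a^{(2)}_\ell c_\ell\Big\|_{(q)}\lesssim\sqrt\lambda\,q^3\Big(\sum_{\ell,k}t_{\ell k}s^{(1)}_\ell s^{(2)}_k\Big)^{1/2}.\tag{7}$$

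Let $w_\ell$ be defined like $\hat w_\ell$, with $C_\ell$ in place of $\hat C_\ell$, and put $\Delta_\ell=\hat w_\ell-w_\ell$. Only the borderline set $\mathcal B=\{\ell\in\mathcal A:1<nC_\ell\le7\}$ contributes appreciably to $\Delta$.

**Lemma 3.2 (Stability of the weights).** *Let $\omega_\ell=1$ on $\mathcal B$ and $\omega_\ell=n^{-2}$ on $\mathcal A\setminus\mathcal B$. For $\ell\in\mathcal A$ and $2\le q\le4(\log N)^2$,*
$$\|\Delta_\ell\|_{(q)}\sqrt{D_\ell(C_\ell+1/n)}\lesssim q^3\omega_\ell/\sqrt n .$$

## 4. Rates of convergence for variance estimation

### 4.1. Comparison with the known-mean estimator

If $g$ were known, one would use $\tilde v(\psi)=N^{-1}\sum_i(Y_i-g(X_i))^2\psi(X_i)$. Let
$$\eta_N=N^{-1/2}+\sum_\ell D_\ell\min(C_\ell,1/N)\le1+G^2 .$$

**Theorem 4.1 (Oracle approximation).** *For every $C\in\mathcal C$, every admissible $\psi$ with $\bar\psi=0$, and $2\le q\le(\log N)^2$,*
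$$\|\hat v(\psi)-\tilde v(\psi)\|_{(q)}\lesssim q^{10}\,\|\psi\|_2\sqrt{\eta_N/N}.$$

**Remark 1.** The squared error of the fitted means is $O(\eta_N)$. Bounding the remainder by the product of the two fitting errors would give $O(\eta_N)$, and would require $\eta_N=o(N^{-1/2})$. Theorem 4.1 requires no rate. For each fixed spectrum, $\eta_N\to0$ by dominated convergence. Hence, for every spherical polynomial $\psi$ with mean zero,
$$\sqrt N\Big(\hat v(\psi)-\int V\psi\Big)\Longrightarrow\mathcal N\big(0,\operatorname{Var}[\psi(X_1)V(X_1)\varepsilon_1^2]\big).$$

### 4.2. Rates for the shape

We call $p<\mu(2\beta+d)/d$ the regular regime. Put
$$\mathcal R_{\rm reg}=\frac\beta{2\beta+d},\qquad\mathcal R_{\rm sp}=\frac{\beta-d/\mu+d/p}{2(\beta-d/\mu)+d},\qquad r_N=\begin{cases}N^{-\mathcal R_{\rm reg}}&\text{in the regular regime},\\(N/\log N)^{-\mathcal R_{\rm sp}}&\text{otherwise}.\end{cases}$$
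The exponent of $r_N$ is $\mathcal R=\min(\mathcal R_{\rm reg},\mathcal R_{\rm sp})$.

**Theorem 4.2 (Known-mean rates for all spectra).** *Let $1\le p,\mu\le\infty$ and $\beta>d/\mu$.*

*(a) With the default threshold, $\sup_{\mathcal C\times\mathcal V}\mathcal L_p(\hat V^\circ-V^\circ)\lesssim(\log N)^{12}N^{-\mathcal R}$.*

*(b) In the regular regime, thresholds depending only on $(N,d,\beta,\mu,p)$ give $\sup_{\mathcal C\times\mathcal V}\mathcal L_p(\hat V^\circ-V^\circ)\lesssim r_N$.*

*(c) Every estimator $T$ satisfies $\sup_{\mathcal V}\mathcal L_p(T-V^\circ)\gtrsim r_N$, even if it is known that $g=0$.*

**Remark 2.** The proof of (a) bounds the loss outside an event whose probability is smaller than any power of $N$. By Markov's inequality and the Borel–Cantelli lemma, for almost every realization of $g$ the bound holds with conditional probability tending to one. It is therefore also a statement about the model with a fixed mean.

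### 4.3. Rates for the whole variance function

**Theorem 4.3 (The cost of the level).** *Let $\alpha>0$ and $\beta>d/\mu$. Unless $p=\mu(2\beta+d)/d<\infty$,*
$$\inf_T\sup_{\mathcal C^\alpha\times\mathcal V}\mathcal L_p(T-V)\simeq r_N+N^{-4\alpha/(4\alpha+d)}.$$
*For all parameter values, the default estimator $\hat V$ attains the right-hand side within a factor $(\log N)^{12}$. Over $\mathcal C$, no estimator of $\bar V$ is uniformly consistent.*

### 4.4. Unknown design and masked regions

Fix an open set $\Omega\subset\mathbb S^d$, a compact set $\mathcal K\subset\Omega$, a point $x_0\in\mathcal K$ and $f_0\in(0,1)$. Let $\mathcal Q$ be the set of probability laws $Q$ on $\mathbb S^d$ with $Q\ge f_0\,dx$ on $\Omega$. Such a law may be rough, may have a singular part, and may vanish outside $\Omega$.

For $\beta>0$, let $\mathcal V'$ be the set of variance functions that have an extension to $\mathbb R^{d+1}$ of $\beta$-Hölder norm at most $R$.

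**Theorem 4.4 (Unknown design).** *Let the $X_i$ have an unknown law $Q\in\mathcal Q$. There are a constant $a=a(d)$ and a randomized estimator $T$ such that*
$$\sup_{\mathcal Q\times\mathcal C\times\mathcal V'}\mathbb E\sup_{x\in\mathcal K}\big|T(x)-\big(V(x)-V(x_0)\big)\big|\lesssim(\log N)^aN^{-\beta/(2\beta+d)}.$$

This estimator uses $\beta$, and we make no claim about its computational cost.

### 4.5. The role of the geometry

Let $\mathcal M$ be a compact connected Riemannian symmetric space of dimension $d\ge1$. Let $\Gamma$ be the identity component of its isometry group. Consider (1) on $\mathcal M$ with uniform design, where $g$ is any centered, mean-square continuous, $\Gamma$-invariant Gaussian field of variance at most $G^2$. Let $\mathfrak r_N$ be the minimax $\mathcal L_2$-risk for $V^\circ$ when $0\le V\le S^2$ and $V$ lies in a ball of the Sobolev space $H^\beta(\mathcal M)$, $\beta>0$.

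**Theorem 4.5 (Dichotomy).**

*(a) If $\Gamma$ is semisimple of rank $\mathsf r$, then $\mathfrak r_N\lesssim(\log N)^{\mathsf r-1}N^{-\beta/(2\beta+d)}$.*

*(b) If $\Gamma$ is not semisimple, then $N^\epsilon\,\mathfrak r_N\to\infty$ for every $\epsilon>0$.*

Case (a) includes projective spaces, Grassmannians of dimension at least two, and $SO(3)$. Case (b) includes the circle, flat tori and $\mathbb S^2\times\mathbb S^1$. The obstruction comes from beats between neighboring, arbitrarily high frequencies. Tori are also exceptional for a different question about invariant fields [3].

**Remark 3.** Isotropy without Gaussianity is not enough, even on the sphere. Let $g(x)=\sqrt{1+\langle u,x\rangle}\,\gamma_\ell(x)$, where $u$ is uniform in the unit ball and $\gamma_\ell$ is an independent Gaussian harmonic of degree $\ell$ and unit variance. Take Gaussian errors and let $\ell\to\infty$. By (3), given $u$ and the design, the responses become independent normal variables with variances $V(X_i)+1+\langle u,X_i\rangle$. A small linear change of $V$ is absorbed by a translation of $u$, so the shape cannot be estimated uniformly consistently.

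## 5. Proofs

We begin with two moment bounds.

**Lemma 5.1.** *Let $q\ge2$ and $T>0$.*

*(a) Let $I$ be a fold, and let $U(x,e)$ be a random function that is measurable with respect to a $\sigma$-field $\mathcal G$ independent of $(X_i,\varepsilon_i)_{i\in I}$. Suppose that $\|U(x,\varepsilon_i)\|_{(q)}\le F(x)$, where $\|F\|_2^2\le T$ and $\|F\|_\infty^2\le nT$. With $U_i=U(X_i,\varepsilon_i)$,*
$$\Big\|\frac1n\sum_{i\in I}\big(U_i-\mathbb E[U_i\mid\mathcal G]\big)\Big\|_{(q)}\lesssim q\sqrt{T/n}.$$

*(b) Let $A$ be a deterministic kernel with $\iint A^2\le T$ and $\sup A^2\le n^2T$. Suppose that $\|A(x,\cdot)\|_2^2$ and $\|A(\cdot,x)\|_2^2$ are at most $nT$ for every $x$. Then $\|\iint A\,d\xi_1d\xi_2\|_{(q)}\lesssim q^3\sqrt T/n$.*

*Proof.* Let $r=\lceil q/2\rceil$.

(a) By symmetrization given $\mathcal G$ and Khintchine's inequality, the norm is $\lesssim\sqrt q\,n^{-1}\|\sum U_i^2\|_{(q/2)}^{1/2}$. Minkowski's inequality, given the design, allows us to replace $U_i^2$ by $F(X_i)^2$.

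The function $f=F^2/(nT)$ satisfies $f\le1$ and $n\int f\le1$. Expand $\mathbb E(\sum f(X_i))^r$ and group the terms by their pattern of equal indices. There are at most $r^r$ patterns, and each contributes at most one. Thus $\|\sum F(X_i)^2\|_{(r)}\le rnT$, which proves (a).

(b) Given $g$, symmetrize in each fold and apply hypercontractivity to the resulting Rademacher chaos. Given the design, $\|Y_iY_j\|_{(q)}\lesssim q$. The norm is therefore
$$\lesssim q^2n^{-2}\Big\|\sum_{I_1\times I_2}A(X_i,X_j)^2\Big\|_{(r)}^{1/2}.$$

Put $f=A^2/(n^2T)$ and expand $\mathbb E(\sum f(X_i,X_j))^r$. There are at most $r^{2r}$ patterns. Each defines a bipartite multigraph, and each vertex has at most $n$ labels. Since $f\le1$, we may keep only a spanning forest. Integrate out the leaves one at a time, using that $n$ times either marginal integral of $f$ is at most one. For the last edge of each tree, use $n^2\iint f\le1$. Each pattern contributes at most one, which proves (b). ∎

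**Proof of Proposition 3.1.** The variable $(ag)(x)$ is Gaussian with variance $\sum a_\ell^2c_\ell$. For $(b\xi_m)(x)$, apply Lemma 5.1(a) with $F\simeq\sqrt q\,|b(x,\cdot)|$. We have $\|b(x,\cdot)\|_2^2=\sum b_\ell^2D_\ell$, and (2) controls the supremum. This gives (6).

For (7), assume $\|\psi\|_2=1$. Let $E\ni\psi$ be an invariant space of dimension at most $n$, with orthonormal basis $(\phi_r)$. Define
$$t_{\ell k}=\|P_\ell\psi P_k\|_{\rm HS}^2+\frac1n\sum_r\|P_\ell\phi_rP_k\|^2_{\rm HS},\qquad T(a,b)=\sum_{\ell,k}t_{\ell k}a_\ell^2b_k^2 .$$
For any $\phi\in E$ we have $\sum_k\|P_\ell\phi P_k\|_{\rm HS}^2=\int P_\ell(x,x)\phi(x)^2dx=D_\ell\|\phi\|_2^2$. This gives the bound on the row sums. Also, $\|a\psi b\|_{\rm HS}^2\le T(a,b)$.

Suppose that $a$ has finite rank. The quantity $\sum_r\|(a\phi_rb)(x,\cdot)\|_2^2$ is the squared Hilbert–Schmidt norm of the map $\phi\mapsto b(\phi\,a(x,\cdot))$ on $E$. By rotation invariance it does not depend on $x$, so it equals its integral over $x$. Hence
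$$\sup_x\|(a\psi b)(x,\cdot)\|_2^2\le\sum_r\|a\phi_rb\|_{\rm HS}^2\le nT(a,b).\tag{8}$$

Put $\tilde a^{(m)}=a^{(m)}\sqrt C$, and expand $\int\psi u_1u_2$ into four terms.

*The term in $g$ alone.* This is a Gaussian quadratic form with operator $\tilde a^{(1)}\psi\tilde a^{(2)}$, whose trace is the centering in (7). By (4), its deviation has norm $\lesssim q\,T(\tilde a^{(1)},\tilde a^{(2)})^{1/2}$.

*The mixed terms.* One of them is $\int\Phi\,d\xi_1$ with $\Phi=b^{(1)}\psi a^{(2)}g$. The variable $\Phi(x)$ is Gaussian with standard deviation $\|(b^{(1)}\psi\tilde a^{(2)})(x,\cdot)\|_2$. Apply Lemma 5.1(a), with $F$ a constant multiple of $q$ times this function, and use (8). The norm is $\lesssim q^2\,(T(b^{(1)},\tilde a^{(2)})/n)^{1/2}$. The other mixed term is symmetric.

*The term in $\xi_1$ and $\xi_2$.* This is $\iint A\,d\xi_1d\xi_2$ with $A=b^{(1)}\psi b^{(2)}$. By (8) and (2), Lemma 5.1(b) applies with $T=\lambda T(b^{(1)},b^{(2)})$.

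Adding the four bounds proves (7). ∎

**Proof of Lemma 3.2.** Let $Z_\ell=(\hat C_\ell-C_\ell)/(C_\ell+1/n)$. Apply (7) with $\psi=1$ and all multipliers equal to $P_\ell$. This gives $\|Z_\ell\|_{(r)}\lesssim r^3D_\ell^{-1/2}$ for every $r\ge2$.

On $\mathcal B$ we have $|\Delta_\ell|\le8|Z_\ell|$ and $C_\ell+1/n\le8/n$, which gives the claim.

On $\mathcal A\setminus\mathcal B$, the event $\Delta_\ell\ne0$ implies $|Z_\ell|\ge1/2$. Apply Markov's inequality with $r$ a small multiple of $n^{1/24}$. The event has probability at most $\exp(-cn^{1/24})$. Since $|\Delta_\ell|\le1$, the norm $\|\Delta_\ell\|_{(q)}$ is smaller than any power of $n$ in the stated range of $q$. ∎

**Proof of Theorem 4.1.** The only property of the dimensions that we use is
$$\#\{\ell:D_\ell\le x\}\le\Lambda x\quad\text{for }1\le x\le n,\qquad\text{where }1\le\Lambda\le\sqrt n.\tag{9}$$
On the sphere, $\Lambda=1$. For later use, we prove the theorem under (9), with an additional factor $\Lambda$. Put $\eta=\Lambda\eta_N$ and assume $\|\psi\|_2=1$. It suffices to treat the sum over $I_0$.

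*Deterministic weights.* The rank of $w$ is at most $\Lambda\sqrt n+\sum_{nC_\ell>2}D_\ell\lesssim n$. Let $u_m=(1-w)g-w\xi_m$. The associated sequence $s_\ell=(1-w_\ell)^2C_\ell+w_\ell^2/n$ satisfies
$$\sup_\ell s_\ell\lesssim1/n,\qquad\sum_\ell D_\ell s_\ell\lesssim\eta.\tag{10}$$
Indeed, on $\mathcal A$, $w_\ell<1$ implies $nC_\ell<3$, and $w_\ell>0$ implies $nC_\ell>2$. If $D_\ell>n$, then $C_\ell\le G^2/n$. In both cases $s_\ell\lesssim\min(C_\ell,1/N)$. The remaining multipoles have $s_\ell=1/n$ and total dimension at most $\Lambda\sqrt n$.

The actual fitting errors are
$$\hat u_m:=g-\hat g^{(m)}=u_m-\sum_{\ell\in\mathcal A}\Delta_\ell\,\hat g^{(m)}_\ell .$$
Below we separate $\Delta_\ell$ from the other factors by Hölder's inequality, so its dependence on the data is harmless.

*Counting.* Order $\mathcal B$ by increasing dimension. By (9), its $i$-th element has $D_\ell\ge i/\Lambda$. Therefore $|\mathcal B|^2\le2\Lambda\sum_{\mathcal B}D_\ell\le2N\eta$. Also $\sum_{\mathcal A\setminus\mathcal B}\omega_\ell\le1$. We claim that
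$$\sum_{\ell\in\mathcal A}\omega_\ell\lesssim\sqrt{n\eta},\qquad\sum_{\ell,k\in\mathcal A}\omega_\ell\omega_k\Big(\frac{t_{\ell k}}{D_\ell D_k}\Big)^{1/2}\lesssim\sqrt{\Lambda n\eta}.\tag{11}$$
The first bound is now immediate. In the second, $t_{\ell k}\le2D_\ell$, so pairs with an index outside $\mathcal B$ contribute $\lesssim\sum\omega_\ell$. Within $\mathcal B$, symmetry lets us assume that $k$ does not precede $\ell$. The row-sum bound and two applications of the Cauchy–Schwarz inequality then bound the sum by a constant times
$$\sum_{i\le|\mathcal B|}\Big(\sum_{i\le i'\le|\mathcal B|}\frac\Lambda{i'}\Big)^{1/2}\le\sqrt\Lambda\,|\mathcal B|.$$

*The integrated product.* By (7), (10), (11) and Lemma 3.2,
$$\Big\|\int\psi u_1u_2\Big\|_{(q)}\lesssim q^3\Big(\frac1n\sum_\ell D_\ell s_\ell\Big)^{1/2}\lesssim q^3\sqrt{\eta/n},$$
$$\Big\|\sum_\ell\Delta_\ell\int\psi\,\hat g^{(1)}_\ell u_2\Big\|_{(q)}\lesssim q^3\sum_\ell\|\Delta_\ell\|_{(2q)}\sqrt{\frac{D_\ell(C_\ell+1/n)}n}\lesssim\frac{q^6}n\sum_\ell\omega_\ell\lesssim q^6\sqrt{\eta/n},$$
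$$\Big\|\sum_{\ell,k}\Delta_\ell\Delta_k\int\psi\,\hat g^{(1)}_\ell\hat g^{(2)}_k\Big\|_{(q)}\lesssim\frac{q^9}n\sum_{\ell,k}\omega_\ell\omega_k\Big(\frac{t_{\ell k}}{D_\ell D_k}\Big)^{1/2}\lesssim q^9\sqrt{\Lambda\eta/n}.$$
The second bound also holds with the folds exchanged. Hence
$$\Big\|\int\psi\hat u_1\hat u_2\Big\|_{(q)}\lesssim q^9\Lambda\sqrt{\eta_N/n}.$$

*The evaluation fold.* In the same way, (6) gives $\sup_x\|\hat u_m(x)\|_{(2q)}\lesssim q^{9/2}\sqrt\eta$. For $i\in I_0$ we have $\psi(X_i)(R_i-V(X_i)\varepsilon_i^2)=U(X_i,\varepsilon_i)$, where
$$U(x,e)=\psi(x)\big[\sigma(x)e\,(\hat u_1(x)+\hat u_2(x))+\hat u_1(x)\hat u_2(x)\big].$$
Let $\mathcal G$ be generated by $g$ and the folds $I_1,I_2$. Then $\mathbb E[U_i\mid\mathcal G]=\int\psi\hat u_1\hat u_2$, which we have just bounded. By (2), Lemma 5.1(a) applies with $F\simeq q^9(\sqrt\eta+\eta)|\psi|$. Since $\sqrt\eta+\eta\lesssim\Lambda\sqrt{\eta_N}$, the theorem follows. ∎

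**Proof of Theorem 4.2.** Let $\zeta_{j,k}=\hat v(\psi_{j,k})-V_{j,k}$. Bernstein's inequality gives
$$\Big\|\tilde v(\psi)-\int V\psi\Big\|_{(q)}\lesssim\sqrt{q/N}\,\|\psi\|_2+q\|\psi\|_\infty/N.$$
By Theorem 4.1, for $j<J$ and $2\le q\le(\log N)^2$,
$$\|\zeta_{j,k}\|_{(q)}\lesssim N^{-1/2}\big(\sqrt q+q/\sqrt{\log N}+q^{10}\sqrt{\eta_N}\big).\tag{12}$$
The error of a thresholded coefficient is at most
$$\tfrac32\min(|V_{j,k}|,\tau_j)+3|\zeta_{j,k}|\,\mathbf 1\{|\zeta_{j,k}|>\tau_j/2\}.\tag{13}$$

Put $\beta'=\beta-d(1/\mu-1/p)_+$. By (5), the first term of (13) contributes at level $j$ at most a constant times
$$\min\big(\tau_j2^{jd/2},\,2^{-j\beta'}\big).\tag{14}$$
If $p>\mu$, the inequality $\min(v,\tau)\le\tau^{1-\mu/p}v^{\mu/p}$ gives the further bound
$$\tau_j^{1-\mu/p}2^{-j\delta},\qquad\delta=(\beta+d/2)\mu/p-d/2.\tag{15}$$
Here $\delta>0$ exactly in the regular regime. The levels $j\ge J$ contribute $\lesssim(N/\log N)^{-\beta'/d}$, which is negligible because $\beta'/d>\mathcal R$.

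*Part (a).* Let $\tau_j\equiv\tau$. If $p\le\mu$ or $\delta>0$, split the sum over $j$ at $2^j=\tau^{-2/(2\beta+d)}$. Otherwise split it at $2^j=\tau^{-1/(\beta-d/\mu+d/2)}$. By (14) and (15), the sum is $\lesssim\tau^{2\mathcal R}$, with an extra factor $\log N$ only if $\delta=0$.

Now take $q=\kappa\log N$ in (12), for any fixed $\kappa$. For the default threshold, Markov's inequality gives $\mathbb P(|\zeta_{j,k}|>\tau/2)\le N^{-\kappa}$. By the Cauchy–Schwarz inequality, the second term of (13) is negligible. Since $2\mathcal R\le1$, part (a) follows.

*Part (b).* We use level-dependent thresholds, as in [5]. Let $2^{j_1}\simeq N^{1/(2\beta+d)}$. Take $\tau_j=0$ for $j\le j_1$, and $\tau_j=N^{-1/2}2^{\epsilon(j-j_1)}$ for $j>j_1$. Here $\epsilon=\delta/2$ if $p>\mu$, and $\epsilon=1$ otherwise.

By (14) and (15), the first term of (13) contributes $\lesssim N^{-\mathcal R_{\rm reg}}$. For a fixed $q>\max(p,2)$, (12) shows that the second term contributes at level $j$ at most a constant times
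$$N^{-1/2}2^{jd/2}2^{-\epsilon(q/p-1)(j-j_1)_+}.$$
For large $q$, the sum of these terms is also $\lesssim N^{-\mathcal R_{\rm reg}}$.

*Part (c).* Take $g=0$, Gaussian errors and a small constant $v>0$. For variance functions with values in $[v/2,2v]$, the Kullback–Leibler divergence of the samples is $\lesssim N\|V-V'\|_2^2$.

In a small fixed cap, choose $K\simeq h^{-d}$ disjoint balls of radius $h$. Let $\phi_k$ be a rescaled smooth bump on the $k$-th ball, minus its antipodal image, so that $\bar\phi_k=0$. Jackson's inequality [4, Chapter 4] states that $\inf_{\deg\pi\le L}\|f-\pi\|_\mu\lesssim L^{-2s}\|\Delta_{\mathbb S^d}^sf\|_\mu$. Taking an integer $s>\beta/2$, we see that a sum of $K'$ of the $\phi_k$ has Besov norm $\lesssim h^{-\beta}(K'h^d)^{1/\mu}$.

Apply [26, Theorem 2.5], with a small constant $c$, to two families.

- Take $v+ch^\beta\sum\theta_k\phi_k$, with $\theta$ in a Varshamov–Gilbert subset of $\{0,1\}^K$ and $h=N^{-1/(2\beta+d)}$. The divergences are $\lesssim c^2K$, and the separation is $\gtrsim ch^\beta$.
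- Take $v+ch^{\beta-d/\mu}\phi_k$ for $k\le K$, with $h^{2(\beta-d/\mu)+d}=(\log N)/N$. The divergences are $\lesssim c^2\log K$, and the separation is $\gtrsim ch^{\beta-d/\mu+d/p}$.

These give the two forms of $r_N$. ∎

**Proof of Theorem 4.3.** *Upper bounds.* On $\mathcal C^\alpha$ we have $\eta_N\lesssim N^{-1/2}+N^{-2\alpha/(2\alpha+d)}$. By (12), the proof of Theorem 4.2(a) then works with $\tau$ a large constant multiple of $\sqrt{(\log N)/N}$. Together with Theorem 4.2(b), this gives the rate $r_N$ for the shape outside the excluded boundary.

For the level, write $\hat m_L-\bar V=b_L+\zeta_L$, where $b_L=\|g-\Pi_Lg\|_2^2\ge0$ and
$$\zeta_L=\Big(\frac1N\sum_iY_i^2-\bar V-\|g\|_2^2\Big)-\int\Pi_Lg\,d(\xi_1+\xi_2)-\iint\Pi_L\,d\xi_1d\xi_2 .$$
Minkowski's inequality gives $\|b_L\|_{(q)}\lesssim qL^{-2\alpha}$. Apply Lemma 5.1(a) with constant $F$, and Lemma 5.1(b) with $T=\operatorname{rank}\Pi_L\le n^2$. This gives $\|\zeta_L\|_{(q)}\lesssim q^3\varsigma_L$.

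The choice $L\simeq N^{2/(4\alpha+d)}$ yields the error $N^{-1/2}+N^{-4\alpha/(4\alpha+d)}$ for $\hat m_L$. Since every $b_{L'}$ is nonnegative, we also have
$$|\hat m-\bar V|\le b_L+2(\log N)^4\varsigma_L+\max_{L'}\big(|\zeta_{L'}|-(\log N)^4\varsigma_{L'}\big)_+ .$$
By Markov's inequality with $q=\kappa\log N$, the moments of the last term are smaller than any power of $N$. This proves the claim about $\hat V$.

*Lower bounds.* The bound $r_N$ follows from Theorem 4.2(c). For the other term we trade noise for signal, as in [22]. Let $D=\operatorname{rank}\Pi_L$ and $0<\theta\le v$. Compare the following hypotheses:

- $V=v+\theta$ and $g=0$;
- $V=v$ and $C_\ell=(\theta/D)\mathbf 1\{\ell\le L\}$.

Given the design, the covariance matrices are $(v+\theta)I$ and $(v+\theta)(I+M)$. The matrix $M$ has zero diagonal and off-diagonal entries $\theta\,\Pi_L(X_i,X_j)/((v+\theta)D)$. Its eigenvalues are at least $-1/2$. The divergence is therefore at most $\mathbb E\|M\|_{\rm HS}^2\lesssim\theta^2N^2/D$.

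Take $L\simeq N^{2/(4\alpha+d)}$ and $\theta=cL^{-2\alpha}$. The spectrum then lies in $\mathcal C^\alpha$ and the divergence is bounded, so [26, Theorem 2.2] gives the lower bound. Fixing $\theta$ and letting $L\to\infty$ proves the last assertion. ∎

**Proof of Theorem 4.4.** We choose quadratic forms in $Y$ by optimizing conditionally on the design, in the tradition of [19]. As in [12], we bound the optimum by exhibiting a good competitor that the statistician cannot compute.

Call a quantity *negligible* if it is $O(N^{-\kappa})$ for every $\kappa$. Write $U\preceq t$ if $|U|\le(\log N)^at$ outside an event of negligible probability, for some $a=a(d)$. A moment bound that is polynomial in $q$ gives such a relation on taking $q\simeq(\log N)^2$.

*Step 1: Localized multipliers.* Let $r=\lceil(\log N)^2\rceil$ and $\rho(x,y)=((1+\langle x,y\rangle)/2)^r$. For a finite set $\mathcal S$ of degrees, let $\mathcal S^+$ be its $r$-neighborhood. Let $w^{\mathcal S}$ be the multiplier with kernel $\rho(x,y)\sum_{k\in\mathcal S^+}P_k(x,y)$. Its eigenvalues are
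$$w^{\mathcal S}_\ell=\sum_{k\in\mathcal S^+}\pi_{\ell k},\qquad\pi_{\ell k}=D_\ell^{-1}\int\rho(x,y)P_k(x,y)P_\ell(x,y)\,dy .$$
By the Schur product theorem, $\pi_{\ell k}\ge0$. The reproducing property gives $\sum_k\pi_{\ell k}=\rho(x,x)=1$. Comparing degrees gives $\pi_{\ell k}=0$ for $|\ell-k|>r$.

Thus $0\le w^{\mathcal S}_\ell\le1$. The multiplier equals one on $\mathcal S$ and vanishes outside the $2r$-neighborhood of $\mathcal S$. If its rank is polynomial in $N$, its kernel is negligible at any fixed positive distance from the diagonal.

Let $\phi=\rho(x_0,\cdot)/\int\rho(x_0,\cdot)$. It has degree $r$, and $\|\phi\|_2^2\lesssim r^{d/2}$.

Let $h=N^{-1/(2\beta+d)}$ and $\varphi_x=\sum_\ell f(h\ell)P_\ell(x,\cdot)$, where $f$ is smooth, equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. By [16], for every $\kappa$,
$$|\varphi_x(y)|\lesssim_\kappa h^{-d}(1+|x-y|/h)^{-\kappa}.\tag{16}$$

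*Step 2: The defect of a quadratic form.* Consider a target $\Theta=\langle g,Bg\rangle+\mathsf L(V)$, where $B$ is a bounded self-adjoint operator and $\mathsf L$ is a bounded linear functional. Add to the degrees an index $*$, which represents the noise, and put $c_*=1$.

Let $E_\ell=(e_{\ell,\nu}(X_i)/\sqrt{D_\ell})_{i,\nu}$ and $E_*=I_N$. All these matrices have squared Hilbert–Schmidt norm $N$. Let $B_{jk}$ be the matrix of $P_jBP_k/\sqrt{D_jD_k}$, with $B_{jk}=0$ if an index is $*$. For a symmetric $N\times N$ matrix $A$, put $M_{jk}=E_j^{\top}AE_k-B_{jk}$. Given tolerances $\theta_j\ge\theta_*>0$, define the defect
$$\mathsf d(A)=\max\Big\{\sup_{j\ne*}\frac{(\operatorname{tr}M_{jj})^2}{\theta_j},\ \ \sup_{j,k}\frac{\|M_{jk}\|_{\rm HS}^2}{\theta_j+\theta_k},\ \ \sup_{V\in\mathcal V'}\frac{\big(\sum_iA_{ii}V(X_i)-\mathsf L(V)\big)^2}{\theta_*}\Big\}.$$
The defect is continuous in $A$. It depends on the design points, but on no unknown parameter. Let $\hat A$ be the first rational symmetric matrix, in a fixed enumeration, whose defect is within one of the infimum.

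Given the design, $Y^\top AY-\langle g,Bg\rangle$ is a quadratic form in the variables $z_{\ell,\nu}$ and $\sigma(X_i)\varepsilon_i$. Its blocks are $\sqrt{c_jc_k}\,M_{jk}$, and its mean is $\sum_{j\neq *} c_j\operatorname{tr}M_{jj}+\sum_i A_{ii}V(X_i)$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\,|Y^\top\hat AY-\Theta|^q\mid X\big]^{1/q}\lesssim q\Big(\mathsf d(\hat A)\sum_jc_j\theta_j\Big)^{1/2},\tag{17}$$
where the sum includes $j=*$.

*Step 3: Forms of small defect exist.* We claim that $\mathsf d(\hat A)\preceq1$ for each of the following targets.

- **(T1)** Let $\ell\ge4r$, $D_\ell\le N$ and $b=w^{\{\ell\}}$. Take $B=b\phi b$, $\mathsf L=0$, $\theta_*=D_\ell/N^2$ and $\theta_j=\theta_*+b_j^2/N$.
- **(T2)** Let $x\in\mathcal K$ and $\psi=\varphi_x-\varphi_{x_0}$. Let $w=w^{\mathcal S}$ be deterministic, with rank at most $N$ times a fixed power of $\log N$. Take $B=\psi-w\psi w$, $\mathsf L(V)=V(x)-V(x_0)$, and all tolerances equal to $h^{2\beta}$.

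We may generate the design as follows. Flag each index independently with probability $f_0$. For each flagged $i$, draw $X_i'$ uniformly on the whole sphere, and set $X_i=X_i'$ if $X_i'\in\Omega$. In all other cases, draw $X_i$ from the normalization of $Q-f_0\mathbf 1_\Omega\,dx$.

Outside an event of negligible probability, the flagged indices contain disjoint sets $I_1,I_2$ of size $n:=\lfloor f_0N/4\rfloor$. We condition on the flags and first work with the uniform design $X'$ on $I_1\cup I_2$. Let $A'$ be the symmetric matrix of the quadratic form
$$\int\phi\,(bg+b\xi_1)(bg+b\xi_2)\quad\text{for (T1)},$$
$$\frac1n\sum_{I_1}\psi(X_i')Y_i^2-\int\psi\,(wg+w\xi_1)(wg+w\xi_2)\quad\text{for (T2)}.$$
These are forms in $Y$, because $g\,dx+\xi_m=n^{-1}\sum_{I_m}Y_i\delta_{X_i'}$. We bound the terms of $\mathsf d(A')$ in turn.

*The term involving $V$.* For (T1) the diagonal of $A'$ vanishes. For (T2), write $V$ as its Taylor polynomial at $x$ in $\mathbb R^{d+1}$, plus a remainder $O(|y-x|^\beta)$. The kernel $\varphi_x$ reproduces the polynomial, and (16) gives $\int|\varphi_x(y)||y-x|^\beta dy\lesssim h^\beta$.

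Apply Lemma 5.1(a) to $|\varphi_x(y)||y-x|^\beta$, and to $\varphi_x$ times each of the finitely many monomials. Since $\|\varphi_x\|_2/\sqrt n\lesssim h^\beta$, we obtain
$$\sup_{V\in\mathcal V'}\Big|\frac1n\sum_{I_1}\varphi_x(X_i')V(X_i')-V(x)\Big|\preceq h^\beta.$$
The same holds at $x_0$. In particular, $\operatorname{tr}A'\preceq h^\beta$.

*Degrees up to $L_*=\exp((\log N)^{3/2})$.* Fix $j,k\le L_*$, possibly equal. Consider an auxiliary model with Gaussian errors, $V=1$, $c_j=c_k=1$, and all other powers zero. In this model let $H=Y^\top A'Y-\operatorname{tr}A'-\langle g,Bg\rangle$.

In $H$, the part of the integral that involves $g$ alone cancels. Apply (7) to each of the other three parts, and Lemma 5.1(a) to the diagonal sum. Up to powers of $q$ and $\log N$, we find that $\|H\|_{(q)}^2$ is at most
$$\frac{b_j^2+b_k^2}N+\frac{D_\ell}{N^2}\quad\text{for (T1)},\qquad\frac{\|\psi\|_2^2}N\lesssim h^{2\beta}\quad\text{for (T2)}.$$
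By Jensen's and Markov's inequalities, $\mathbb E[H^2\mid X']\le(\log N)^a(\theta_j+\theta_k)$ outside an event of probability $e^{-(\log N)^2}$. This probability is small enough for a union bound over all $j,k\le L_*$.

On the other hand, the formula for the second moment of a Gaussian quadratic form gives
$$\mathbb E[H^2\mid X']=\Big(\sum_{i\in\{j,k\}}\operatorname{tr}M_{ii}\Big)^2+2\sum_{i,i'\in\{j,k,*\}}\|M_{ii'}\|_{\rm HS}^2 .$$
This bounds $M_{jk}$. Taking $j=k$ bounds $\operatorname{tr}M_{jj}$ and $M_{j*}$. Taking $j=k=0$ bounds $M_{**}$, since $\theta_0=\theta_*$.

*Degrees $j>L_*$.* Outside an event of negligible probability, all pairwise distances $\vartheta$ in $X'$ satisfy $\sin\vartheta\ge L_*^{-1/2}$. By (3), on $I_1\cup I_2$ the matrix $E_jE_j^\top$ then differs negligibly from the identity, uniformly in $j>L_*$.

Consequently, $\|E_j^\top A'E_k\|_{\rm HS}\le2\|A'E_k\|_{\rm HS}$, and $\operatorname{tr}(E_j^\top A'E_j)-\operatorname{tr}A'$ is negligible. Moreover, $\|B_{jk}\|_{\rm HS}\le\|B\|_{\rm op}/\sqrt{D_j}$ is negligible. Finally, $\operatorname{tr}B_{jj}=0$, because $b_j=w_j=0$ and $\bar\psi=0$. Every index above $L_*$ is therefore controlled by the index $*$.

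We have shown that $\mathsf d(A')\preceq1$ for the design $X'$.

*Return to the true design.* The functions $\phi$ and $\psi$ are negligible at a fixed positive distance from $\mathcal K$. The kernels $b$ and $w$ are negligible at a fixed positive distance from the diagonal. Hence every row and column of $A'$ with $X_i'\notin\Omega$ has negligible entries.

Set those entries to zero. This changes $\sqrt{\mathsf d}$ negligibly, because $\|E_j\|_{\rm HS}^2=N$ and $\theta_*\ge N^{-2}$. The resulting matrix involves only indices with $X_i=X_i'$, so it has the same defect for the true design. This proves the claim.

*Step 4: Estimation from a good set.* Call $\mathcal S$ *good* if $w^{\mathcal S}$ has rank as in (T2), and $NC_\ell\le\max(3,G^2)$ for all $\ell\notin\mathcal S$. For a deterministic good set, (7) gives
$$\langle g,Bg\rangle=\int\psi\cdot(1-w)g\cdot(1+w)g\preceq\|\psi\|_2/\sqrt N\lesssim h^\beta .$$
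By (17), $Y^\top\hat AY$ estimates $V(x)-V(x_0)$ with error $\preceq h^\beta$.

Compute this estimate on an $N^{-1}$-net of $\mathcal K$, extend it by nearest neighbors, and truncate it to $[-S^2,S^2]$. This defines an estimator $T_{\mathcal S}$ for every finite set $\mathcal S$. If $\mathcal S$ is good and deterministic, its uniform error on $\mathcal K$ is $\preceq h^\beta$.

*Step 5: Choice of the set.* For $\ell$ as in (T1), with $b=w^{\{\ell\}}$, let
$$\hat p_\ell=\frac N{D_\ell}Y^\top\hat AY,\qquad p_\ell=\frac N{D_\ell}\sum_kb_k^2c_k\ge NC_\ell .$$
On the support of $b$ we have $D_k\simeq D_\ell$. By (7), $N\langle g,Bg\rangle/D_\ell-p_\ell\preceq p_\ell/\sqrt{D_\ell}$. Combine this with (17). For some $a_1=a_1(d)$, outside an event of negligible probability,
$$|\hat p_\ell-p_\ell|\le(\log N)^{a_1}(1+p_\ell)/\sqrt{D_\ell}\qquad\text{for all such }\ell.\tag{18}$$

Put $\varkappa=(\log N)^{a_1+3}$, $L_0=\varkappa N^{1/d}$ and $\mathcal A'=\{\ell>L_0:D_\ell\le N\}$. On $\mathcal A'$ we have $D_\ell\gtrsim\varkappa\sqrt N$. Moreover,
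$$\sum_{\ell\in\mathcal A':\,p_\ell>1}D_\ell\le\sum_{\ell\in\mathcal A'}D_\ell p_\ell\lesssim rN,\qquad\text{and so}\qquad\sum_{\ell\in\mathcal A':\,p_\ell>1}\frac1{D_\ell}\lesssim\frac r{\varkappa^2}.$$
Under (18), $\chi(\hat p_\ell)=\chi(p_\ell)$ unless $1<p_\ell\le7$. Hence
$$\sum_{\ell\in\mathcal A'}\big(\chi(\hat p_\ell)-\chi(p_\ell)\big)^2\le(\log N)^{-2}.\tag{19}$$

We now randomize the selection, a device from adaptive data analysis and selective inference [7, 25]. Let $Z_\ell$ be new independent standard normal variables, and put
$$\hat{\mathcal S}=\{\ell\le L_0\}\cup\big\{\ell\in\mathcal A':\chi(\hat p_\ell)+Z_\ell/\log N>1/2\big\}.$$
Define $\mathcal S^*$ in the same way, with $p_\ell$ in place of $\hat p_\ell$. This set is independent of the data.

Outside an event of negligible probability, $|Z_\ell|<\frac12\log N$ for all $\ell\in\mathcal A'$. Then $\mathcal S^*$ contains every $\ell\in\mathcal A'$ with $p_\ell\ge3$, and none with $p_\ell\le2$. Hence $w^{\mathcal S^*}$ has rank $\lesssim(\varkappa^d+r^2)N$, and $\mathcal S^*$ is good. So $T_{\mathcal S^*}$ violates the bound of Step 4 with some negligible probability $\pi_N$.

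Fix data that satisfy (19). The two Gaussian vectors that define $\hat{\mathcal S}$ and $\mathcal S^*$ then have a likelihood ratio with second moment at most $e$. By the Cauchy–Schwarz inequality, $T=T_{\hat{\mathcal S}}$ violates the same bound with probability at most $\sqrt{e\pi_N}$, plus the probability that (19) fails. Both terms are negligible and $T$ is bounded, so the theorem follows. ∎

**Proof of Theorem 4.5.** We use standard facts on symmetric spaces [10, 11].

*Part (a).* The representation of $\Gamma$ on $L^2(\mathcal M;\mathbb C)$ is multiplicity-free. An invariant covariance operator is therefore a scalar $C_\ell$ on each real irreducible subspace $\mathcal H_\ell$. Transitivity gives $P_\ell(x,x)=D_\ell$. The proofs of Lemma 5.1, Proposition 3.1 and Lemma 3.2 use nothing else about the sphere.

By Weyl's dimension formula [9], a representation with highest weight $(\lambda_1,\dots,\lambda_{\mathsf r})$ has dimension at least $\prod_i(\lambda_i+1)$. Hence (9) holds with $\Lambda=(1+\log n)^{\mathsf r-1}$, and Theorem 4.1 holds with an additional factor $\Lambda$.

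The Laplace eigenfunctions with eigenvalues in $(0,L^2]$ span an invariant space of dimension $\lesssim L^d$. Estimate the corresponding coefficients of $V$ by $\hat v$. The squared risk is $\lesssim\Lambda^2L^d/N+L^{-2\beta}$. Take $L=N^{1/(2\beta+d)}$.

*Part (b).* Write $\mathcal M=\Gamma/H$, and decompose the Lie algebra as $\mathfrak g=\mathfrak z\oplus[\mathfrak g,\mathfrak g]$, where the center $\mathfrak z$ is nonzero. The geodesic symmetry preserves both summands, and its fixed space is $\mathfrak h$. Since the action is effective, $\mathfrak h\cap\mathfrak z=0$. Thus $\mathfrak h\subset[\mathfrak g,\mathfrak g]$, and $\Gamma/([\Gamma,\Gamma]H)$ is a nontrivial torus.

A nontrivial character of this torus gives a smooth map $\theta:\mathcal M\to\mathbb R/2\pi\mathbb Z$. The group $\Gamma$ acts on $\theta$ by translations, and $\theta(X_1)$ is uniform.

*A prior on spectra.* Fix an integer $k\ge2$. The integer $m$ is chosen below and depends only on $k$. Let $\zeta^1,\dots,\zeta^m$ be independent standard Gaussian vectors in $\mathbb C^2$, and put
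$$g(x)=\delta\sum_{j\le m}\operatorname{Re}\Big[e^{\mathrm i\nu_j\theta(x)}\big(\zeta^j_0+\zeta^j_1e^{\mathrm i\theta(x)}\big)\Big].$$
For any integers $\nu_j$, this is an invariant Gaussian field of variance $m\delta^2$. Draw the $\nu_j$ independently and uniformly from $\{1,\dots,L\}$, and let $L\to\infty$ with $N$ fixed.

For almost every design, Weyl's equidistribution theorem [8] shows that the phases $\nu_j\theta(X_i)$ converge jointly to independent uniform phases $\Theta_{ij}$. The errors are Gaussian, so by Scheffé's lemma the law of the sample converges in total variation. In the limit, given $\zeta$ and the design, the responses are independent, with
$$Y_i=\delta\sum_{j\le m}\sqrt{a_j(\theta(X_i))}\cos\Theta_{ij}+\sigma(X_i)\varepsilon_i,\qquad a_j(\theta)=|\zeta^j_0+\zeta^j_1e^{\mathrm i\theta}|^2 .$$
Put $p_s=\sum_ja_j^s$. The odd cumulants of $Y_i$ vanish, and its variance is $V+\delta^2p_1/2$. For $s\ge2$, its cumulant of order $2s$ is a fixed multiple of $\delta^{2s}p_s$.

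*Moving $p_1$ while fixing $p_2,\dots,p_k$.* Consider the polynomial map $\Phi:\zeta^1\mapsto(a_1,a_1^2,\dots,a_1^k)$. Let $F$ be the linear span of its range, a finite-dimensional space of tuples of trigonometric polynomials. The components of $\Phi$ are homogeneous of different degrees, so $F$ is the direct sum of their spans. In particular, $F$ contains $u=(\cos\theta,0,\dots,0)$.

Since $\Phi(0)=0$, the ranges of the differentials of $\Phi$ span $F$. Take $m=\dim F$. The polynomial map $\zeta\mapsto p=(p_1,\dots,p_k)=\sum_j\Phi(\zeta^j)$ then has a surjective differential at some point, and hence almost everywhere. So $p$ has a density on $F$.

Translation is continuous in $L^1(F)$. There is therefore $t>0$ such that the laws of $p$ and $p+tu$ are within $1/8$ in total variation. We can then couple two copies $\zeta,\zeta'$ so that, with probability at least $3/4$, we have $p=p'+tu$ and both copies are bounded by a constant depending only on $k$.

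*Two hypotheses.* For a small constant $v>0$, compare $V_0=v$, using $\zeta$, with $V_1=v+\frac t2\delta^2\cos\theta$, using $\zeta'$. On the coupling event, the two laws of each $Y_i$ have the same cumulants up to order $2k+1$.

Each law is the convolution of $\mathcal N(0,v-t\delta^2)$ with the law of a variable $\delta W$. The two versions of $W$ have equal moments up to order $2k+1$, and bounded moments of order $2k+2$. Taylor's formula for the Gaussian density in $L^1$ bounds the total variation distance by $O(\delta^{2k+2})$.

Take $\delta^2=cN^{-1/(k+1)}$ with $c$ small. The two limiting laws of the sample are then within $1/2$ in total variation. For large finite $L$, the two mixtures are within $3/4$. Both $V_0$ and $V_1$ belong to the parameter class, and $\|V_1^\circ-V_0^\circ\|_2$ is a fixed multiple of $\delta^2$. Le Cam's inequality gives $\mathfrak r_N\ge c_kN^{-1/(k+1)}$ with $c_k>0$. Since $k$ is arbitrary, part (b) follows. ∎
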